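\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}
\title{Market Learning from Almost Every Prior\\ with Finitely Many Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal structure is pairwise informative (PI) if different asset values generate different signal distributions. We study when PI makes competitive prices converge to the true value in a sequential trading market with private signals and noise traders. Xu (2022) states that it does so from every full-support prior when there are at most three states. That statement is false, and we give the exact three-state condition. Our main result is that the number of states is no obstacle for generic priors. With finitely many signals and any bounded Borel set of values, PI is necessary and sufficient for learning from almost every exponential tilt of every prior. If the states are also finite in number, PI gives learning from Lebesgue-almost every prior, at an exponential rate with a positive lower bound that does not depend on the prior. The restriction on signals cannot be dropped: we construct a PI market with six states and a continuum of signals that fails to learn from an open set of priors.
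\end{abstract}

\section{Introduction}

Traders arrive one at a time, each with a little private information, and trade with competitive market makers. This paper asks when the price eventually reveals the value of the asset. If signals were public, it would be enough that different values generate different signal distributions. Xu (2022) calls this \emph{pairwise informativeness} (PI). With private signals the market sees only buys, sells and abstentions, and what these reveal depends on the public belief.

Theorem 1 of Xu (2022) states that PI still gives learning from every full-support prior when there are at most three states. That paper has a counterexample with four states, and for larger state spaces it adds the monotone likelihood ratio property (MLRP). Example \ref{ex:three} below shows that the statement fails with three states as well. We repair it in two ways, and neither repair is confined to three states.

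The first and main repair keeps PI and discards a negligible set of priors. Suppose that there are finitely many signals, or at most three states. Then PI is necessary and sufficient for learning from almost every exponential tilt of every prior (Theorem \ref{t:ae}). In the first case the values may form any bounded Borel set, and no monotonicity is needed. With finitely many signals and states, learning under PI is exponentially fast from almost every prior (Theorem \ref{t:rate}). With six states and a continuum of signals, however, a PI market can fail from an open set of priors (Theorem \ref{t:open}).

The second repair keeps all priors and strengthens PI to \emph{threshold separation} (TS). For finitely many states, TS says that no mixture of low states has the same signal distribution as a mixture of high states. It is then equivalent to exponential convergence that is uniform over priors. With at most three states, it is also the exact condition for learning from every full-support prior (Theorem \ref{t:ts}).

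For a finite state space, the conditions are related to the priors from which the market learns as follows.
\[
\boxed{\text{TS}}\Longleftrightarrow\boxed{\text{all}}
\overset{(1)}{\Longrightarrow}\boxed{\text{all with full support}}
\overset{(2)}{\Longrightarrow}\boxed{\text{almost all}}
\overset{(3)}{\Longrightarrow}\boxed{\text{PI}}
\]
Arrow (1) reverses with at most three states, or when the signal distributions are in general position. Arrow (3) reverses with at most three states, or with finitely many signals. None of the three arrows reverses in general.

Section 2 reviews earlier work and Section 3 sets up the market. Section 4 introduces the conditions, and Section 5 contains the theorems. Section 6 discusses the role of noise trading and of MLRP. The longer proofs are in the Appendix.

\section{Literature Review}

The trading model is due to Glosten and Milgrom (1985), who show that the expectations of traders and market makers come together. Avery and Zemsky (1998) deduce convergence to the true value from the assumption that some signal moves expectations whenever the price is wrong. Our Lemma \ref{l:basic} is a version of these arguments. Park and Sabourian (2011) study herding with three states and non-monotone signals, and rule out cascades by assumption. The closest paper is Xu (2022), which asks for conditions on the signal structure alone. Theorems \ref{t:ae} and \ref{t:rate} apply to markets that do have cascade beliefs, so that the assumption of Avery and Zemsky does not hold at all beliefs.

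For learning from \emph{all} priors, it is a known principle that one must exclude the beliefs at which information stops flowing. It appears as separability of a security in Ostrovsky (2012), who builds on DeMarzo and Skiadas (1998). In social learning it appears in Arieli and Mueller-Frank (2021) and in Kartik, Lee, Liu and Rappoport (2024). Proposition \ref{p:ts} translates this principle to the present market. Separation of signal distributions by hyperplanes also governs aggregation in large auctions (Siga and Mihm, 2021) and elections (Barelli, Bhattacharya and Siga, 2022). By Theorem \ref{t:ae}, sequential trade with finitely many signals needs no such separation at generic priors.

On generic priors, the closest work is Chen (2026). In a three-state example without prices, Chen shows that learning occurs from generic priors outside a cascade region, because failure requires a finite history to land on a thin set of beliefs. Our proof of Theorem \ref{t:ae} shares that pattern. Here it has to cover every finite PI signal structure, as well as limit beliefs that are not reached in finite time. Measuring genericity along lines follows Hunt, Sauer and Yorke (1992).

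\section{Model}

\subsection{Basics}

\noindent\textbf{Prior Belief:} The value $\omega$ lies in a bounded Borel set $\Omega\subset\R$ with at least two points. It is drawn from a common prior $\mu_0$, which need not have full support unless we say so. A belief is \emph{degenerate} if it is a point mass. When $\Omega$ is finite we list it as $\omega_1<\dots<\omega_n$ and use the index $i$ for $\omega_i$.

\medskip
\noindent\textbf{Signal Structure:} Signals lie in a standard Borel space $\mathbb S$, which can be identified with a Borel subset of $\R$. Given $\omega$ they are i.i.d.\ with law $F_\omega$. This law has a positive, jointly measurable density $f(s|\omega)$ with respect to a $\sigma$-finite measure $ds$. We write $f_\mu(s)=\E_\mu f(s|\omega)$.

\medskip
\noindent\textbf{Decision Making:} At date $t=0,1,\dots$ a new agent takes an action $\xi_t\in\{B,S,NT\}$: buy, sell or no trade. Independently, with probability $\eta\in(0,1)$, she is a noise agent and picks an action uniformly. Otherwise she sees a private signal. She then buys if her expectation of $\omega$ is strictly above the ask, sells if it is strictly below the bid, and abstains otherwise. Put $\kappa=\eta/(3(1-\eta))$.

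\medskip
\noindent\textbf{Price Setting:} At public belief $\mu$, the ask $a$ and the bid $b$ earn zero expected profit:
\begin{equation}\label{e:quotes}
\begin{aligned}
\kappa\,\E_\mu[a-\omega]&=\int\big(\E_\mu[(\omega-a)f(s|\omega)]\big)^+ds,\\
\kappa\,\E_\mu[\omega-b]&=\int\big(\E_\mu[(b-\omega)f(s|\omega)]\big)^+ds.
\end{aligned}
\end{equation}

\subsection{Model Inference}

Let $S^B$ and $S^S$ be the sets where the two integrands in \eqref{e:quotes} are positive, and let $S^{NT}$ contain the remaining signals. The public observes the outcome of the \emph{experiment}
\[
q_\mu(\xi|\omega)=(1-\eta)\big(\kappa+F_\omega(S^\xi)\big)\ \ge\ \eta/3 .
\]
Let $\mu_t$ be the law of $\omega$ given $H_t=(\xi_0,\dots,\xi_{t-1})$, and let $\mu_\infty$ be its law given the whole history $H_\infty$. With $q_t=q_{\mu_t}$, Bayes' rule reads $\mu_{t+1}(d\omega)\propto q_t(\xi_t|\omega)\mu_t(d\omega)$. The price is $p_t=\E_{\mu_t}\omega$.

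The power of a signal to move expectations is measured by
\[
\Gamma(\mu)=\sup_{Y\subseteq\mathbb S}\Cov_\mu\big(\omega,F_\omega(Y)\big)=\int g_\mu^+\,ds,
\qquad g_\mu(s)=\Cov_\mu\big(\omega,f(s|\omega)\big).
\]
The supremum can be taken over a fixed countable algebra generating the Borel sets, so $\Gamma$ is measurable. We call $\mu$ a \emph{cascade belief} if $\Gamma(\mu)=0$. Since $\int g_\mu=0$, this means that almost no signal changes the expected value. At such a belief the quotes equal the price, informed agents abstain, and the belief never moves again.

\begin{lemma}\label{l:basic}
\begin{enumerate}
\item[(i)] The quotes exist and are unique, and $b\le\E_\mu\omega\le a$. They equal the expected values after a sell and after a buy.
\item[(ii)] $\Cov_\mu(\omega,q_\mu(B|\omega))\ge\gamma_0\Gamma(\mu)$, where $\gamma_0=(1-\eta)\kappa/(1+\kappa)$.
\item[(iii)] Almost surely, $\mu_\infty$ is a cascade belief.
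\end{enumerate}
\end{lemma}

\section{Conditions for Market Learning}

\begin{definition}
The market \emph{learns from} $\mu_0$ if $p_t\to\omega$ almost surely.
\end{definition}

Since $\E(\omega-\lim p_t)^2=\E\Var_{\mu_\infty}(\omega)$, the market learns exactly when $\mu_\infty$ is almost surely degenerate. For finite $\Omega$ this means that $\mu_t(\omega)\to1$ at the true state. The definition in Xu (2022) asks for this from every full-support prior.

\subsection{Pairwise Informativeness}

\begin{definition}
The signal structure is \emph{pairwise informative} (PI) if $F_\omega\ne F_{\omega'}$ whenever $\omega\neq\omega'$.
\end{definition}

\begin{example}\label{ex:three}
Let $\Omega=\{0,1,2\}$. There are two signals, and the first has probabilities $\frac12,\frac14,\frac34$ in the three states. So PI holds. From the prior $(6,3,1)/10$, the two signals lead to the posteriors $(4,1,1)/6$ and $(12,9,1)/22$. All three beliefs have mean $\frac12$. The prior is therefore a cascade belief, and the price stays at $\frac12$ forever.
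\end{example}

This contradicts Theorem 1 of Xu (2022). The proof of Lemma 4 there multiplies an inequality by $\tilde\mu(\omega_1|s_1)/\tilde\mu(\omega_1)-1$, which can be negative.

The positive results under PI use the following property.

\begin{definition}
The market has \emph{finite type} if the set $\mathcal Q$ of experiments $q_\mu$, as $\mu$ ranges over all beliefs, is finite.
\end{definition}

\begin{lemma}\label{l:type}
The market has finite type if $\mathbb S$ is finite, or if all the distributions $F_\omega$ lie on one line.
\end{lemma}

\subsection{Threshold Separation}

\begin{definition}
\emph{Threshold separation} (TS) holds if $\int F_\omega\,d\alpha^-\ne\int F_\omega\,d\alpha^+$ for every $p\in\R$ and all probability measures $\alpha^-$ on $\Omega\cap(-\infty,p)$ and $\alpha^+$ on $\Omega\cap(p,\infty)$ under which $1/|\omega-p|$ is integrable.
\end{definition}

For finite $\Omega$, TS says that
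\[
\operatorname{conv}\{F_1,\dots,F_k\}\cap\operatorname{conv}\{F_{k+1},\dots,F_n\}=\varnothing\qquad(k=1,\dots,n-1).
\]
With finitely many signals, this can be checked by $n-1$ linear programs.

\begin{prop}\label{p:ts}
The market learns from every prior, of any support, if and only if TS holds.
\end{prop}

\begin{proof}
Suppose that $(p,\alpha^-,\alpha^+)$ violates TS. The belief
\begin{equation}\label{e:cascade}
\nu\propto(\alpha^-+\alpha^+)/|\omega-p|
\end{equation}
is nondegenerate, has mean $p$, and has $g_\nu=0$ almost everywhere. So the market does not learn from $\nu$. Conversely, if $\nu$ is a nondegenerate cascade belief with mean $p$, the measures $(\omega-p)^\pm\nu(d\omega)$ have equal positive mass. Once normalized, they violate TS. Under TS, then, Lemma \ref{l:basic}(iii) makes $\mu_\infty$ degenerate.
\end{proof}

\section{Main Results}

\subsection{Sufficiency and Necessity of PI for Almost Every Prior}

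For a belief $\mu$ and $\lambda\in\R$, define the \emph{tilt} $\mu^\lambda(d\omega)\propto e^{\lambda\omega}\mu(d\omega)$. It is a more optimistic or more pessimistic version of $\mu$. It has the same null sets as $\mu$, and it tends to $\mu$ in total variation as $\lambda\to0$. The first lemma says that tilting destroys cascades.

\begin{lemma}\label{l:tilt}
Let $\nu$ be a belief. If $\varphi$ is bounded, measurable and not $\nu$-almost surely constant, then $\lambda\mapsto\Cov_{\nu^\lambda}(\omega,\varphi(\omega))$ has isolated zeros. Hence, if PI holds and $\nu$ is nondegenerate, $\nu^\lambda$ is a cascade belief for at most countably many $\lambda$.
\end{lemma}

This alone does not give learning. The limit belief might be drawn to the cascade set, however thin that set is. Moreover, changing the prior changes the whole course of trade. The next lemma deals with both points by listing the possible limits in advance.

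Let the market have finite type. Let $\mathcal L$ be the countable set of finite products of the functions $q(\xi|\cdot)$, where $q\in\mathcal Q$ and $\xi$ is an action. For $J\subseteq\mathcal Q$, let $Z_J(\omega)=(q(\cdot|\omega))_{q\in J}$. Given a belief $\mu$, fix regular conditional laws $\mu(\cdot\,|Z_J=z)$, and define the beliefs
\[
\nu_{J,L,\omega}(dw)\propto L(w)\,\mu\big(dw\,\big|\,Z_J=Z_J(\omega)\big),\qquad L\in\mathcal L .
\]
These beliefs do not depend on $\lambda$.

\begin{lemma}\label{l:limit}
Let the market have finite type and start from $\mu^\lambda$. Let $\omega$ be the true value and $J$ the set of experiments used infinitely often. Almost surely, $\mu_\infty=(\nu_{J,L,\omega})^\lambda$ for some $L\in\mathcal L$.
\end{lemma}

Lemmas \ref{l:basic}--\ref{l:limit} give the main theorem.

\begin{thm}\label{t:ae}
Suppose that $\mathbb S$ is finite, or more generally that the market has finite type, or that $|\Omega|\le3$. The following are equivalent.
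\begin{enumerate}
\item[(a)] The signal structure is PI.
\item[(b)] For every prior $\mu$, the market learns from $\mu^\lambda$ for Lebesgue-almost every $\lambda$.
\end{enumerate}
If $\Omega$ is finite, they are also equivalent to:
\begin{enumerate}
\item[(c)] The market learns from Lebesgue-almost every prior.
\end{enumerate}
\end{thm}

\begin{proof}
If two states have the same signal distribution, the ratio of their probabilities never changes. Learning then fails from every prior with atoms at both. So (b) implies (a), and so does (c).

Assume PI and finite type, and fix $\mu$. Let $N$ be the Borel set of pairs $(\lambda,\omega)$ such that $(\nu_{J,L,\omega})^\lambda$ is a nondegenerate cascade belief for some $J$ and $L$. There are countably many pairs $(J,L)$. By Lemma \ref{l:tilt}, each $\omega$ therefore has at most countably many $\lambda$ with $(\lambda,\omega)\in N$. By Fubini's theorem, for almost every $\lambda$ the set $\{\omega:(\lambda,\omega)\in N\}$ is null under $\mu$, and hence under $\mu^\lambda$. For such $\lambda$, Lemmas \ref{l:basic}(iii) and \ref{l:limit} show that $\mu_\infty$ is almost surely degenerate. This proves (b).

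Now let $\Omega$ be finite. By the same two lemmas, a full-support prior $\mu$ can fail only if the normalized restriction of $L\mu$ to $T$ is a cascade belief, for some $L\in\mathcal L$ and some $T\subseteq\Omega$ with $|T|\ge2$. These priors form a Borel set. In log-odds coordinates the families $\{\mu^\lambda\}$ are parallel lines, and by Lemma \ref{l:tilt} the set meets each line in countably many points. So it is null, which proves (c).

Finally, let $|\Omega|\le3$. If the $F_\omega$ lie on a line, the market has finite type by Lemma \ref{l:type}. Otherwise they are affinely independent, so TS holds and Proposition \ref{p:ts} applies.
\end{proof}

\subsection{Speed of Learning under PI}

Let $\Omega$ be finite, and put $V(\nu)=\max_{i\ne j}\nu_i\nu_j$. We need a quantitative form of Lemma \ref{l:tilt} that is uniform up to the boundary of the simplex.

\begin{lemma}\label{l:small}
Let $|\Omega|=n<\infty$ and assume PI. There is a constant $C$ such that, for every belief $\nu$ and every $\epsilon>0$, the set $\{\lambda\in[0,1]:\Gamma(\nu^\lambda)<\epsilon V(\nu^\lambda)\}$ has measure at most $C\epsilon^{1/n^2}$.
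\end{lemma}

In a PI market of finite type, for $w\ne\omega$, let $D(\omega,w)$ be the smallest positive value of the Kullback--Leibler divergence $\mathrm{KL}(q(\cdot|\omega)\,\|\,q(\cdot|w))$ over $q\in\mathcal Q$. A positive value exists, by Lemma \ref{l:basic}(ii) applied to the uniform belief on $\{\omega,w\}$.

\begin{thm}\label{t:rate}
Let $\Omega$ be finite, and let the market be PI and of finite type. For Lebesgue-almost every prior, almost surely at the true state $\omega$,
\[
\limsup_{t\to\infty}\frac1t\log\big(1-\mu_t(\omega)\big)\le-\Big(\sum_{w\ne\omega}\frac1{D(\omega,w)}\Big)^{-1}<0 .
\]
The same bound holds with $|p_t-\omega|$ in place of $1-\mu_t(\omega)$.
\end{thm}

The reason is that only polynomially many beliefs can be reached by date $t$. For almost every prior, none of them is more than polynomially close to being a cascade. Each late date must then test the truth against one of its leading rivals.

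\subsection{Sufficiency and Necessity of TS}

The next theorem places no restriction on the signal space. Say that $F_1,\dots,F_n$ are in \emph{general position} if any $d+1$ of them are affinely independent, where $d$ is the dimension of their affine hull.

\begin{thm}\label{t:ts}
Let $\Omega$ be finite. The following are equivalent.
\begin{enumerate}
\item[(a)] TS holds.
\item[(b)] There are $C,\gamma>0$ such that $\E(p_t-\omega)^2\le Ce^{-\gamma t}$ for all $t$ and all priors, of any support.
\item[(c)] For every signal structure close enough to $(F_i)$ in total variation, the market learns from every full-support prior.
\end{enumerate}
If $n\le3$, or the $F_i$ are in general position, they are also equivalent to:
\begin{enumerate}
\item[(d)] The market learns from every full-support prior.
\end{enumerate}
\end{thm}

With three states, therefore, the market learns from every full-support prior if and only if neither $F_1$ nor $F_3$ is a mixture of the other two distributions.

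\subsection{Insufficiency of PI with a Continuum of Signals}

Under PI and with finitely many states, cascade beliefs form a null set whatever the signal space. One might thus expect Theorem \ref{t:ae} to hold without finite type. It does not.

\begin{thm}\label{t:open}
Let $\Omega=\{-3,-2,-1,0,1,2\}$ and $\eta=3/13$. There is a PI signal structure with a continuum of signals, and a nonempty open set of full-support priors, such that the market learns from none of these priors.
\end{thm}

With a continuum of signals, the meaning of a trade can vary smoothly with the belief, and updating can merge different beliefs into one. In our construction a buy followed by a sell sends an open set of priors into a hypersurface. On this hypersurface the belief conditional on $\{0,1,2\}$ is a cascade belief. Informed agents go on trading, but with positive probability their trades never again distinguish these three states.

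\section{Discussion and Extension}

\subsection{Full-Support Priors and the Amount of Noise}

Outside the cases covered by Theorem \ref{t:ts}, property (d) can depend on $\eta$. So no condition on the signal structure and the values alone characterizes it in general.

The example rests on a simple identity. Let $\Omega$ be finite. Suppose that $\mu$, conditioned on $T\subset\Omega$, is a cascade belief $\nu$ with mean $p^*$. Then for every $x$,
\begin{equation}\label{e:merge}
\E_\mu[(\omega-x)f(s|\omega)]=\mu(T)(p^*-x)f_\nu(s)+\sum_{j\notin T}\mu(j)(j-x)f(s|j).
\end{equation}
In \eqref{e:quotes}, the set $T$ therefore acts as a single state with value $p^*$ and density $f_\nu$.

\begin{example}
Let $\Omega=\{-1,0,1,2\}$ and $T=\{0,1,2\}$, with four signals:
\[
\begin{array}{c|cccc}
12f(s|\omega)&+&-&u&d\\\hline
-1&4&2&1&5\\
0&3&3&5&1\\
1&2&4&5&1\\
2&4&2&5&1
\end{array}
\]
The market learns from every full-support prior when $\eta=6/7$, but not when $\eta=1/5$.
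\end{example}

To see this, note that the only linear relation among the rows is $2F_0=F_1+F_2$. So the nondegenerate cascade beliefs are the beliefs $\nu\propto\big(0,\frac2p,\frac1{1-p},\frac1{2-p}\big)$ with $0<p<1$. For each of them, the ratio $R(s)=f_\nu(s)/f(s|-1)$ satisfies
\[
R(d)=\tfrac15,\qquad \tfrac12<R(+)<\tfrac34,\qquad \tfrac32<R(-)<2,\qquad R(u)=5 .
\]
Take a full-support belief whose conditional on $T$ is such a $\nu$. By \eqref{e:quotes} and \eqref{e:merge}, $S^B=\{R>\theta\}$ and $S^S=\{1/R>\theta'\}$, where
\[
\kappa(\theta-1)=\sum_s\big(f_\nu(s)-\theta f(s|-1)\big)^+,\qquad
\kappa(\theta'-1)=\sum_s\big(f(s|-1)-\theta'f_\nu(s)\big)^+ .
\]

If $\eta=1/5$, then $\kappa=1/12$ and $\theta=\theta'=3$. Only $u$ buys and only $d$ sells. The conditional belief on $T$ stays at $\nu$ forever, and learning fails.

If $\eta=6/7$, then $\kappa=2$ and $1\le\theta\le3/2$. So $S^B=\{u,-\}$, and the experiment distinguishes the states in $T$. Start from any full-support prior and suppose that $\mu_\infty$ is nondegenerate. Almost surely it is then some $\nu$ as above. By Lemma \ref{l:limit}, all experiments used after some date are constant on $T$. From that date the conditional belief on $T$ is constant, so it equals $\nu$. But then $S^B=\{u,-\}$, a contradiction.

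This structure is PI and has no full-support cascade belief. The example thus also shows that the Avery--Zemsky condition is not sufficient for learning when it is imposed only on full-support beliefs, as in Definition 3 of Xu (2022). The variant suggested there, which covers all nondegenerate beliefs, corresponds to TS by the proof of Proposition \ref{p:ts}.

\subsection{MLRP and Threshold Separation}

TS holds whenever some bounded statistic $\phi(s)$ has a mean that is strictly increasing in $\omega$. Indeed, $\phi$ then has a smaller mean under any low mixture than under any high mixture. Under MLRP and PI the $F_\omega$ are distinct and ordered by stochastic dominance, so $\phi=\arctan$ works. This recovers the MLRP result of Xu (2022). The same $\phi$ works for $s=\omega+\varepsilon$ with independent noise of any positive density, whether or not MLRP holds.

\section{Conclusion}

With finitely many signals, a competitive market learns from generic priors under the weakest possible condition: different values must generate different signal distributions. This holds for any bounded Borel set of values, and convergence is exponential when that set is finite. Learning from all priors requires threshold separation. With a continuum of signals PI can fail on an open set of priors. That counterexample is specially constructed and uses six states. We have not settled whether PI gives learning from almost every prior with four or five states and arbitrary signals, or with countably infinitely many signals.

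\appendix
\section{Omitted Proofs}

\subsection*{Proof for Lemma \ref{l:basic}}

Let $p=\E_\mu\omega$ and $\delta=a-p$. The ask equation is $\kappa\delta=\int(g_\mu-\delta f_\mu)^+$. Its right side is continuous, nonnegative and nonincreasing in $\delta$. So there is a unique solution, and it is nonnegative. The equation also reads $\E_\mu[(\omega-a)q_\mu(B|\omega)]=0$, so $a$ is the expected value after a buy. The bid is symmetric. This proves (i).

The same equation gives $\kappa\delta\ge\Gamma(\mu)-\delta$, that is, $\delta\ge\Gamma(\mu)/(1+\kappa)$. Hence
\[
\Cov_\mu(\omega,q_\mu(B|\omega))=(1-\eta)\int_{S^B}g_\mu\ge(1-\eta)\kappa\delta\ge\gamma_0\Gamma(\mu),
\]
which is (ii).

A buy has conditional probability at least $\eta/3$ and raises the price by $\delta$. Since $p_t$ is a bounded martingale, $\sum_t\E\,\Gamma(\mu_t)^2<\infty$. Thus $\Gamma(\mu_t)\to0$ almost surely. For each $Y$ in the countable algebra, martingale convergence gives $\Cov_{\mu_t}(\omega,F_\omega(Y))\to\Cov_{\mu_\infty}(\omega,F_\omega(Y))$ almost surely. So $\Gamma(\mu_\infty)=0$. \qed

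\subsection*{Proof for Lemma \ref{l:type}}

A finite $\mathbb S$ has finitely many partitions. In the second case write $f(\cdot|\omega)=f_0+\beta_\omega e$, where $f_0$ is one of the densities, $e$ is a fixed integrable function and $\beta$ is bounded and measurable. Put $A=\E_\mu[\omega-a]$ and $X=\E_\mu[(\omega-a)\beta_\omega]$. The ask equation becomes
\[
\kappa A+\int(Af_0+Xe)^+ds=0 .
\]
The left side is strictly increasing in $A$ and positively homogeneous in $(A,X)$. So the sign of $X$ determines $(A,X)$ up to a positive factor. Up to null sets, $S^B=\{Af_0+Xe>0\}$ is therefore one of at most three sets. The same holds for $S^S$. \qed

\subsection*{Proof for Lemma \ref{l:tilt}}

The covariance is the derivative of the real-analytic function $\lambda\mapsto\E_{\nu^\lambda}\varphi$. If its zeros are not isolated, that function equals a constant $k$. Then $\int e^{\lambda\omega}(\varphi-k)\,d\nu=0$ for all $\lambda$. By uniqueness of the Laplace transform, $\varphi=k$ almost surely, a contradiction.

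For the second claim, suppose that $F_\omega(Y)$ is $\nu$-almost surely constant for each $Y$ in the countable algebra. Then $F_\omega$ is almost surely constant, and PI makes $\nu$ degenerate. So for nondegenerate $\nu$ the first claim applies to some $\varphi(\omega)=F_\omega(Y)$. At a cascade belief this covariance is zero. \qed

\subsection*{Proof for Lemma \ref{l:limit}}

Fix $J\subseteq\mathcal Q$ and a history $\bar H$ of length $t$. Let $L\in\mathcal L$ be the likelihood function of $\bar H$ in the market started from $\mu^\lambda$. Let $G$ be the event that $H_t=\bar H$, that $q_k\in J$ for all $k\ge t$, and that each member of $J$ is used infinitely often. Each such $G$ is determined by $H_\infty$. Since $\mathcal Q$ is finite, these countably many events cover all histories. It is enough to prove the claim on one of them. Write $Z=Z_J(\omega)$.

Given $\omega$ and the past, the action at a date with $q_k=q$ has law $q(\cdot|\omega)$. By the strong law for martingale differences, the empirical distribution of actions at these dates converges to $q(\cdot|\omega)$ whenever there are infinitely many of them. So on $G$, $Z$ almost surely equals a measurable function of $H_\infty$. Consequently, on $G$, $\mu_\infty$ is also the law of $\omega$ given $(H_\infty,Z)$.

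For $k\ge t$, Bayes' rule shows that the law of $\omega$ given $(H_k,Z)$ is proportional to
\[
e^{\lambda w}\prod_{l<k}q_l(\xi_l|w)\ \mu(dw\,|\,Z_J=Z).
\]
On $G$, the factors with $l\ge t$ are constant on $\{w:Z_J(w)=Z\}$, which carries this measure. So on $G$ this law is $(\nu_{J,L,\omega})^\lambda$ for every $k\ge t$. Let $k\to\infty$, and apply martingale convergence on a countable algebra generating the Borel sets of $\Omega$. \qed

\subsection*{Proof for Lemma \ref{l:small}}

We use the Tur\'an--Nazarov inequality (Nazarov, 1993). There is an absolute constant $C_0$ such that, for $P(\lambda)=\sum_{k=0}^m\alpha_ke^{x_k\lambda}$ with real $x_k$ and for $I\subseteq[0,1]$ of measure $|I|>0$,
\[
\sup_{[0,1]}|P|\le e^{\max_k|x_k|}\,(C_0/|I|)^m\sup_I|P| .
\]

By PI there is a statistic $\phi:\mathbb S\to[0,1]$ whose means $\varphi_i=\int\phi\,dF_i$ are distinct. For instance, take a generic convex combination of indicators of sets that distinguish the pairs of states. Then $\Gamma(\nu)\ge|\Cov_\nu(\omega,\varphi)|$. Put
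\[
P_\nu(\lambda)=\sum_{i<j}\nu_i\nu_j(\omega_i-\omega_j)(\varphi_i-\varphi_j)e^{\lambda(\omega_i+\omega_j)}
=(\E_\nu e^{\lambda\omega})^2\Cov_{\nu^\lambda}(\omega,\varphi).
\]

We claim that $\sup_{[0,1]}|P_\nu|\ge\gamma V(\nu)$ for some $\gamma>0$ and all $\nu$. If not, there is a sequence of nondegenerate beliefs $\nu\to\bar\nu$ along which $P_\nu/V(\nu)\to0$ on $[0,1]$. If $\bar\nu$ is nondegenerate, then $P_{\bar\nu}$ vanishes on $[0,1]$, contrary to Lemma \ref{l:tilt}. If $\bar\nu$ is the point mass at $\omega_k$, the terms not involving $k$ are $O(V(\nu)^2)$. Along a subsequence, $P_\nu/V(\nu)$ then tends to
\[
\sum_{j\ne k}r_j(\omega_k-\omega_j)(\varphi_k-\varphi_j)e^{\lambda(\omega_k+\omega_j)},\qquad\max_jr_j=1 .
\]
The exponents are distinct, so this function does not vanish identically on $[0,1]$. This proves the claim.

Let $I$ be the set in the lemma. It is empty if $V(\nu)=0$. The factors $e^{\lambda\omega}$ are bounded above and away from zero for $\lambda\in[0,1]$, so $|P_\nu|\le C_1\epsilon V(\nu)$ on $I$. If $|I|>0$, the claim and the Tur\'an--Nazarov inequality give $\gamma\le C_2|I|^{-n^2}\epsilon$. Neither $C_1$ nor $C_2$ depends on $\nu$ or $\epsilon$. \qed

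\subsection*{Proof for Theorem \ref{t:rate}}

Let $\mathcal L_t\subset\mathcal L$ consist of the products of $t$ factors. It has at most $(t+1)^{3|\mathcal Q|}$ members. Put $M=n^2(3|\mathcal Q|+2)$. Call a full-support prior $\mu$ \emph{good} if, for all large $t$, we have $\Gamma(\nu)\ge t^{-M}V(\nu)$ for every belief $\nu\propto L\mu$ with $L\in\mathcal L_t$. Good priors form a Borel set. Tilting commutes with multiplication by $L$. So Lemma \ref{l:small} and the Borel--Cantelli lemma show that, for every full-support $\mu$, the prior $\mu^\lambda$ is good for almost every $\lambda\in[0,1]$. By Fubini's theorem in log-odds coordinates, almost every prior is good. By Theorem \ref{t:ae}, it suffices to treat a good prior from which the market learns.

Fix the true state $\omega$. For $w\ne\omega$ let
\[
K_w(t)=\sum_{k<t}\mathrm{KL}\big(q_k(\cdot|\omega)\,\|\,q_k(\cdot|w)\big),\qquad K(t)=\min_{w\ne\omega}K_w(t).
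\]
These are nondecreasing in $t$. Log-likelihood increments are bounded, so the strong law for martingale differences gives, almost surely,
\begin{equation}\label{e:lln}
\log\frac{\mu_t(w)}{\mu_t(\omega)}=-K_w(t)+o(t).
\end{equation}
For large $t$, Lemma \ref{l:basic}(ii) gives
\[
\sum_{w}\mu_t(w)(w-p_t)\big(q_t(B|w)-q_t(B|\omega)\big)\ge\gamma_0t^{-M}\mu_t(\omega)\max_{w\ne\omega}\mu_t(w).
\]
Since $\mu_t(\omega)\to1$, each large $t$ has a state $w_t$ with $q_t(\cdot|w_t)\ne q_t(\cdot|\omega)$ and $\mu_t(w_t)\ge\gamma t^{-M}\max_{w\ne\omega}\mu_t(w)$, for a constant $\gamma>0$. By \eqref{e:lln}, $K_{w_t}(t)\le K(t)+o(t)$.

Let $N_w(t)$ count the dates $k<t$ with $w_k=w$. Each of them adds at least $D(\omega,w)$ to $K_w$. Applying the previous bound at the last such date, if there is one, gives
\[
D(\omega,w)\big(N_w(t)-1\big)\le K(t)+o(t).
\]
Divide by $D(\omega,w)$ and sum over $w$. As $\sum_wN_w(t)=t-O(1)$, we obtain $\liminf K(t)/t\ge(\sum_{w\ne\omega}1/D(\omega,w))^{-1}$. Now \eqref{e:lln} gives the bound for beliefs. The bound for prices follows from $|p_t-\omega|\le(\omega_n-\omega_1)(1-\mu_t(\omega))$. \qed

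\subsection*{Proof for Theorem \ref{t:ts}}

\noindent\textbf{(a) is equivalent to (b).} Assume TS. Let $\gamma_1>0$ be the smallest total variation distance between the two convex hulls, over all $k$. For a belief $\mu$ with mean $p$, splitting $(\omega-p)\mu$ into its positive and negative parts gives
\[
\Gamma(\mu)\ge\gamma_1\E_\mu(\omega-p)^+\ge\frac{\gamma_1}2\sum_{i<j}\mu_i\mu_j(\omega_j-\omega_i).
\]
Put $d_{ij}=q_\mu(B|\omega_j)-q_\mu(B|\omega_i)$. The covariance in Lemma \ref{l:basic}(ii) equals $\sum_{i<j}\mu_i\mu_j(\omega_j-\omega_i)d_{ij}$. So there is a constant $\gamma_2\in(0,1)$ such that every nondegenerate $\mu$ has a pair with $\mu_i\mu_j|d_{ij}|\ge\gamma_2V(\mu)$. For this pair, $|d_{ij}|\ge\gamma_2$ and $\mu_i\mu_j\ge\gamma_2V(\mu)$.

We use the Hellinger potential $\Xi(\mu)=\sum_{i<j}\sqrt{\mu_i\mu_j}$ from hypothesis testing. One period multiplies the expectation of its $(i,j)$ term by
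\[
\sum_\xi\sqrt{q_\mu(\xi|\omega_i)q_\mu(\xi|\omega_j)}\le\sqrt{1-d_{ij}^2}\le1-d_{ij}^2/2 .
\]
Since $\Xi\le n^2\sqrt V$, we get $\E[\Xi(\mu_{t+1})|H_t]\le\big(1-\gamma_2^{5/2}/(2n^2)\big)\Xi(\mu_t)$. Also $\Var_\mu(\omega)\le(\omega_n-\omega_1)^2\Xi(\mu)$. This proves (b). The converse follows from Proposition \ref{p:ts}.

\medskip
\noindent\textbf{(a) is equivalent to (c).} Disjoint compact sets are at positive distance, so TS survives small perturbations. With Proposition \ref{p:ts}, this gives (c).

Suppose TS fails at $k$, with weights $\alpha^\pm$ and common mixture $\bar F$. Let $G^-$ and $G^+$ be the plain averages of the $F_i$ over $i\le k$ and over $i>k$. Replace $F_i$ by $(F_i+\epsilon G^+)/(1+\epsilon)$ for $i\le k$, and by $(F_i+\epsilon G^-)/(1+\epsilon)$ for $i>k$. On each side use the weights $(1-\epsilon)\alpha^\pm$ plus $\epsilon$ times the uniform weights. Both mixtures equal $((1-\epsilon)\bar F+\epsilon G^-+\epsilon G^+)/(1+\epsilon)$. All weights are positive, so \eqref{e:cascade} with $p\in(\omega_k,\omega_{k+1})$ is a full-support cascade belief. Thus (c) fails.

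\medskip
\noindent\textbf{(a) is equivalent to (d).} Only the necessity of TS remains. Suppose TS fails at $k$. Then $\sum c_iF_i=0$ for some $c\ne0$ with $c_i\le0$ for $i\le k$ and $c_i\ge0$ for $i>k$. In general position, the support of $c$ has at least $d+2$ elements, so every $F_j$ is an affine combination of the distributions in that support. Hence each zero coefficient can be given a small value of the required sign, and offset by small changes on the support. Now all coefficients are nonzero and they sum to zero, so \eqref{e:cascade} gives a full-support cascade belief.

If $n\le3$, either PI fails, in which case (d) fails, or the $F_i$ are distinct and hence in general position. \qed

\subsection*{Proof for Theorem \ref{t:open}}

The following lemma lets us prescribe the zero-profit equation near one point by adding a small mass of signals. It is a local statement about support functions of zonoids, in the spirit of Weil (1977). We prove the form that we need.

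\begin{lemma}\label{l:real}
Let $W$ be a Euclidean space. Let $\Psi$ be real-analytic and positively homogeneous of degree one near $\bar c\in W\setminus\{0\}$, with $\Psi(\bar c)=0$ and $\bar v=\nabla\Psi(\bar c)\ne0$. Suppose that $x^\top D^2\Psi(\bar c)x>0$ whenever $\bar v\cdot x=0$ and $x\notin\R\bar c$. For each $\epsilon>0$ there are a vector $r$ with $|r|<\epsilon$, and an absolutely continuous positive measure $\pi$ on the $\epsilon$-ball around $\bar v$ with mass in $(0,\epsilon)$, such that near $\bar c$
\[
(\bar v+r)\cdot c+\int(v\cdot c)^+\,\pi(dv)=\chi(c)\Psi(c),
\]
where $\chi$ is analytic and $\chi(\bar c)=1$.
\end{lemma}

\begin{proof}
Let $\ell=\bar c/|\bar c|^2$ and $W_0=\bar c^\perp$. By Euler's identity, $\bar v\in W_0$. Choose $\Lambda_0$ so large that $P=D^2\Psi(\bar c)+\Lambda_0\bar v\bar v^\top$ is positive definite on $W_0$. Let $\theta$ be uniform on a parallelepiped $U\subset W_0$ with mean $\bar v$ and covariance $P/\Lambda$. Take $\Lambda$ so large that $U$ lies within $\epsilon/2$ of $\bar v$. For small $x\in W_0$, expand
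\[
\Big(\Psi+\frac{\Lambda_0+\Lambda}2\Psi^2\Big)(\bar c+x)=\bar v\cdot x+\sum_{k\ge2}P_k(x),\qquad P_k(x)=\sum_{|\alpha|=k}a_\alpha x^\alpha .
\]
Below, $C$ denotes constants that do not depend on $k$. Analyticity gives $|a_\alpha|\le C^{|\alpha|}$.

We claim that $P_k(x)=\E[w_k(\theta)(\theta\cdot x)^k]$ for polynomials $w_k$ with $|w_k|\le C^k$ on $U$. For $k=2$ take $w_2=\Lambda/2$. For $k\ge3$, define a linear functional $\mathcal F$ on polynomials of degree at most $k$ by $\mathcal F(\theta^\alpha)=a_\alpha/\binom k\alpha$ if $|\alpha|=k$, and $\mathcal F(\theta^\alpha)=0$ otherwise. Let $(e_j)$ be the orthonormal basis of these polynomials formed by products of Legendre polynomials in the affine coordinates of $U$. Their number, their coefficients and their suprema on $U$ are at most $C^k$. So $w_k=\sum_j\mathcal F(e_j)e_j$ obeys the required bound. It also satisfies $\E[w_k(\theta)(\theta\cdot x)^k]=\mathcal F((\theta\cdot x)^k)=P_k(x)$, which proves the claim.

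For small $\zeta>0$, the series $\varphi_\theta(z)=\sum_{k\ge2}w_k(\theta)z^k$ therefore converges on $[-\zeta,\zeta]$, and $\Lambda/2\le\varphi_\theta''\le2\Lambda$ there for all $\theta\in U$. On this interval Taylor's formula gives
\[
\varphi_\theta(z)=\varphi_\theta(-\zeta)+\varphi_\theta'(-\zeta)(z+\zeta)+\int_{-\zeta}^{\zeta}(z-y)^+\varphi_\theta''(y)\,dy .
\]
Let $\pi$ be the image of $\varphi_\theta''(y)\,dy\,d\theta/|U|$ under $(\theta,y)\mapsto\theta-y\ell$. Let $r=\E[\varphi_\theta(-\zeta)\ell+\varphi_\theta'(-\zeta)(\theta+\zeta\ell)]$. Both $|r|$ and the mass of $\pi$ are $O(\zeta)$, so a small $\zeta$ meets the size requirements. Put $z=\theta\cdot x$ and take expectations. This gives the identity at $c=\bar c+x$. It extends by homogeneity, with $\chi(c)=1+(\Lambda_0+\Lambda)\Psi(c)/(2\ell\cdot c)$.
\end{proof}

We now prove the theorem. Here $\kappa=1/10$, and subscripts are the values themselves. Let $T=\{0,1,2\}$ and $O=\{-1,-2,-3\}$. Define $\beta\in\R^\Omega$ by $\beta_1=-1$, $\beta_2=1$ and $\beta_\omega=0$ otherwise. Beliefs are represented by unnormalized weights $m$, and products of vectors are taken coordinatewise. Each signal will have its likelihood vector $f_s=(f(s|\omega))_\omega$ in
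\[
W_2=\{v\in\R^\Omega:v_1+v_2=2v_0\},
\]
the space of vectors that are affine in $\beta$ on $T$. A belief $\nu$ with support $T$ is then a cascade belief whenever $\Cov_\nu(\omega,\beta)=-\nu_0\nu_1+2\nu_0\nu_2+2\nu_1\nu_2$ vanishes, that is, whenever
\begin{equation}\label{e:curve}
2/\nu_0+2/\nu_1=1/\nu_2 .
\end{equation}

Consider the convex function $h(c)=\kappa\,\one\cdot c+\int(f_s\cdot c)^+ds$. The equations \eqref{e:quotes} say that $h(c)=0$ for $c=m(\omega-a)$ and for $c=m(b-\omega)$. In each case the signals that make the trade are those with $f_s\cdot c>0$. The likelihood vector of the trade is proportional to $\kappa\one+\int_{\{f_s\cdot c>0\}}f_s\,ds$, which is a subgradient of $h$ at $c$. So \emph{where $h$ is differentiable, the trade multiplies the weights by $\nabla h(c)$}, up to scale. The quotes are continuous in $m$, being unique roots of continuous, strictly monotone equations.

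\medskip
\noindent\textbf{Step 1: a reference path.} Begin with five signals:
\[
f_\pm=\frac{4\cdot\one\pm3\beta}{20},\quad f_o=\frac{4\cdot\one}{20},\quad f_u=\frac{7\cdot\one_T+\one_O}{20},\quad f_d=\frac{\one_T+7\cdot\one_O}{20}.
\]
Put $v^1=\kappa\one+f_+=\frac3{10}(\one+\beta/2)$ and $v^2=\kappa\one+f_-=\frac3{10}(\one-\beta/2)$. For small $\bar\rho>0$, let $\bar p=(6-3\bar\rho)/10$ and define
\[
m^1_T=(6,2,2),\quad m^1_j=\frac{\bar\rho}{\bar p-j}\ \ (j\in O),\quad m^0=\frac{m^1}{\one+\beta/2},\quad m^2=m^1(\one-\beta/2).
\]
The mean of $m^1$ is $\bar p$, and $m^2_T=(6,3,1)$. The mean $\bar b$ of $m^2$ solves $5-10\bar b=\bar\rho\sum_{j\in O}(\bar b-j)/(\bar p-j)$. Hence
\begin{equation}\label{e:bid}
\bar b=\tfrac12-\tfrac3{10}Q\bar\rho+o(\bar\rho),\qquad Q=\tfrac13\big(\tfrac{15}{16}+\tfrac{25}{26}+\tfrac{35}{36}\big)>\tfrac{15}{16}.
\end{equation}

Let $c^1=m^0(\omega-\bar p)$ and $c^2=m^1(\bar b-\omega)$, so that $v^k\cdot c^k=0$. As $\bar\rho\to0$, their coordinates on $O$ vanish, and $(\one\cdot c^k,\beta\cdot c^k)$ tends to $(-\frac2{15},\frac4{15})$ for $k=1$ and to $(-1,-2)$ for $k=2$. For small $\bar\rho$, therefore, $f_s\cdot c^1$ is positive for $s=+$ and negative for the other four signals. Likewise $f_s\cdot c^2$ is positive for $s=-$ and negative for the others. It follows that $v^2\cdot c^1<0$ and $v^1\cdot c^2<0$. A buy takes $m^0$ to $m^1$, and a sell then takes $m^1$ to $m^2$.

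\medskip
\noindent\textbf{Step 2: the equation for the buy.} Near $c^1$, whose coordinates on $O$ all equal $-\bar\rho$, define
\[
\Psi_1(c)=\sum_{i\in T}(1+\beta_i/2)c_i-3(-c_{-1}c_{-2}c_{-3})^{1/3}.
\]
It depends only on the projection of $c$ on the space $W_1\subset W_2$ spanned by $\one_T+\beta/2$ and the three coordinate vectors of $O$. We have $\nabla\Psi_1(c^1)=\one+\beta/2$ and $\Psi_1(c^1)=0$. The Hessian of the geometric mean is negative semidefinite, with only the radial direction in its kernel. So $\Psi_1$, viewed on $W_1$, satisfies the hypotheses of Lemma \ref{l:real}. The property we need is that $c_j\,\partial_j\Psi_1(c)$ is the same for all $j\in O$.

\medskip
\noindent\textbf{Step 3: the equation for the sell.} For $m_T$ near $(6,2,2)$, let $\tau(m_T)$ be the analytic solution near $-\frac12$ of
\begin{equation}\label{e:tau}
\frac2{m_0}+\frac2{m_1(1-\tau)}-\frac1{m_2(1+\tau)}=0 .
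\end{equation}
It exists because the derivative in $\tau$ at the reference point is $22/9$. Multiplying $m_T$ by $1+\tau\beta$ produces weights that satisfy \eqref{e:curve}.

The projection of $c$ on $W_2$ has coordinates $A=\sum_{i\in T}c_i$, $X=\beta\cdot c$ and $c_O$. Define a map $\Theta:(m_T,p,b)\mapsto(A,X,c_O)$ by
\[
A=\sum_{i\in T}m_i(b-i),\quad X=\sum_{i\in T}m_i(b-i)\beta_i,\quad c_j=\rho\,\frac{b-j}{p-j},\quad\text{where }\rho=\frac13\sum_{i\in T}m_i(i-p).
\]
It sends $(m^1_T,\bar p,\bar b)$ to the coordinates $(\bar A,\bar X,\bar c_O)$ of $c^2$. Its derivative there is invertible. Indeed, $c_j=\rho-\rho(p-b)/(p-j)$. As a function of $(\rho,\rho(p-b),p)$, the vector $c_O$ has a Jacobian whose columns are nonzero multiples of $1$, $(p-j)^{-1}$ and $(p-j)^{-2}$. This is a Vandermonde matrix, so $c_O$ locally determines $(\rho,p,b)$ analytically. Given $p$ and $b$, the triple $(\rho,A,X)$ determines $m_T$, because the vectors $i-p$, $b-i$ and $(b-i)\beta_i$ are linearly independent when $p\ne b$ and $b\ne4/3$. Thus $\tau$ becomes an analytic function $\tilde\tau(A,X,c_O)$, homogeneous of degree zero.

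On the slice $\sum_Oc_j=\sum_O\bar c_j$, solve the analytic ordinary differential equation
\begin{equation}\label{e:ode}
\partial_X\Phi=\tilde\tau(-\Phi,X,c_O),\qquad\Phi(\bar X,c_O)=-\bar A+K|c_O-\bar c_O|^2,
\end{equation}
where $K$ is a constant. Extend $\Phi(X,c_O)$ off the slice by homogeneity of degree one. This preserves the differential equation. Put $\Psi_2=A+\Phi(X,c_O)$. On $\{\Psi_2=0\}$, the gradient of $\Psi_2$ restricted to $T$ is $1+\tilde\tau\beta$. At $c^2$ we have $\Psi_2=0$ and $\tilde\tau=-\frac12$, and the three derivatives in $c_j$, $j\in O$, are equal. Euler's identity and $v^2\cdot c^2=0$ show that they equal $1$. So $\nabla\Psi_2(c^2)=\one-\beta/2$.

The Hessian hypothesis of Lemma \ref{l:real}, on $W_2$, says that the Hessian of $\Phi$ on the slice is positive definite at the reference point. Its block in $c_O$ is $2K$ times the identity, and by \eqref{e:ode} its other entries do not depend on $K$. So a large $K$ works, provided that $\partial_X^2\Phi>0$.

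By \eqref{e:ode}, $\partial_X^2\Phi=\dot\tau/\dot X$, where dots denote derivatives along a direction with $\dot c_O=0$ and $\dot A=\dot X/2$. The first condition gives $\dot\rho=\dot p=\dot b=0$. The two conditions then become $\sum_T\dot m_i(i-p)=0$ and $\sum_T\dot m_i(b-i)(1-\beta_i/2)=0$. They are solved by
\[
\dot m_T=(4-5b-p+2pb,\ \ 4b-2p-pb,\ \ 3p-2b-pb),\qquad(p,b)=(\bar p,\bar b).
\]
As $\bar\rho\to0$ we have $\dot m_T\to(\frac32,\frac12,\frac12)$ and $\dot X\to-\frac12$. Differentiating \eqref{e:tau} and using \eqref{e:bid},
\[
44\dot\tau=\dot m_0+6\dot m_1-9\dot m_2=4+37\bar b-40\bar p+5\bar p\bar b=12\big(\tfrac{15}{16}-Q\big)\bar\rho+o(\bar\rho).
\]
So $\dot\tau<0$ and $\partial_X^2\Phi>0$ for small $\bar\rho$. Fix such a $\bar\rho$, small enough also that $m^2(O)/m^2(T)<1/20$. Then fix $K$.

\medskip
\noindent\textbf{Step 4: the signal structure.} For $k=1,2$, apply Lemma \ref{l:real} to $\frac3{10}\Psi_k$ on $W_k$, with a small $\epsilon$. This gives $r_k$ and $\pi_k$. Add two families of signals. Family $k$ is indexed by the vectors $v$ in the $\epsilon$-ball of $W_k$ around $v^k$. It has reference measure $\pi_k$, and signal $v$ has likelihood vector $v$. Replace $f_+$ by $f_++r_1$ and $f_-$ by $f_-+r_2$. Subtract $\sum_k(r_k+\int v\,d\pi_k)$ from $f_o$.

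For small $\epsilon$, all likelihood vectors are positive and lie in $W_2$, and the total probability in each state is one. The structure is PI. Signal $+$ distinguishes the states in $T$, and signal $u$ distinguishes $T$ from $O$. Family 1 distinguishes the states in $O$, because $\pi_1$ is nonzero and absolutely continuous on $W_1$.

The strict inequalities of Step 1 persist for small $\epsilon$. In particular, family 2 contributes nothing to $h$ near $c^1$, and family 1 contributes nothing near $c^2$. Therefore
\[
h=\tfrac3{10}\chi_k\Psi_k\quad\text{near }c^k,\qquad k=1,2 .
\]
So $h(c^k)=0$ and $\nabla h(c^k)=v^k$, and the reference path is unchanged. At zeros of $h$ near $c^k$, $\nabla h$ is a positive multiple of $\nabla\Psi_k$.

Start from any weights close enough to $m^0$. By continuity, a buy leads to weights $m$ close to $m^1$, after rescaling. Their mean $p$ is the ask just paid. By Step 2, $m_j(p-j)$ is the same for all $j\in O$. Since $p$ is the mean, this common value is $\frac13\sum_Tm_i(i-p)$. If $b$ is the next bid, the vector $m(b-\omega)$ thus has coordinates $\Theta(m_T,p,b)$, and it is a zero of $\Psi_2$ close to $c^2$. By Step 3, a sell multiplies $m_T$ by $1+\tau(m_T)\beta$, up to scale. Hence, \emph{for an open set of priors, the history $(B,S)$ makes the conditional belief on $T$ a cascade belief $\nu$ close to $(6,3,1)/10$}. Also $\mu_2(O)/\mu_2(T)<1/20$.

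\medskip
\noindent\textbf{Step 5: the conditional belief freezes.} Since $\E_\nu\beta$ is close to $-\frac15$ and $\epsilon$ is small, every signal other than $u$ and $d$ has $\frac13<f_\nu(s)/f(s|j)<3$ for all $j\in O$. Let $\mu$ be any full-support belief with conditional $\nu$ on $T$ and with $\mu(O)/\mu(T)\le1/10$. Let $a$ and $b$ be the means after multiplying $\mu$ by
\[
\kappa\one+f_u\propto3\cdot\one_T+\one_O\qquad\text{and}\qquad\kappa\one+f_d\propto\one_T+3\cdot\one_O ,
\]
respectively. Both means exceed $-1$. By \eqref{e:merge},
\begin{align*}
\E_\mu[(\omega-a)f(s|\omega)]&=\sum_{j\in O}\mu(j)(a-j)\big(f_\nu(s)/3-f(s|j)\big),\\
\E_\mu[(b-\omega)f(s|\omega)]&=\sum_{j\in O}\mu(j)(b-j)\big(f(s|j)-3f_\nu(s)\big).
\end{align*}
The first expression is positive exactly for $s=u$, and the second exactly for $s=d$. So $a$ and $b$ solve \eqref{e:quotes}, with $S^B=\{u\}$ and $S^S=\{d\}$. Each action then has the same probability in all states of $T$, and the conditional belief stays at $\nu$.

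Given $\omega\in T$ and the history $(B,S)$, the odds $\mu_t(O)/\mu_t(T)$, $t\ge2$, form a nonnegative martingale that starts below $1/20$. By the maximal inequality, they stay at most $1/10$ forever with probability at least $\frac12$. On that event $\mu_\infty(T)>0$ and $\mu_\infty(\cdot|T)=\nu$, so $\mu_\infty$ is nondegenerate. The event has positive probability, so the market does not learn. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Arieli, I. and Mueller-Frank, M. (2021). A general analysis of sequential social learning. \emph{Mathematics of Operations Research} 46.
\item Avery, C. and Zemsky, P. (1998). Multidimensional uncertainty and herd behavior in financial markets. \emph{American Economic Review} 88, 724--748.
\item Barelli, P., Bhattacharya, S. and Siga, L. (2022). Full information equivalence in large elections. \emph{Econometrica} 90.
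\item Chen, X. (2026). Herding with multiple states. arXiv:2611.13632.
\item DeMarzo, P. and Skiadas, C. (1998). Aggregation, determinacy, and informational efficiency for a class of economies with asymmetric information. \emph{Journal of Economic Theory} 80, 123--152.
\item Glosten, L. R. and Milgrom, P. R. (1985). Bid, ask and transaction prices in a specialist market with heterogeneously informed traders. \emph{Journal of Financial Economics} 14, 71--100.
\item Hunt, B. R., Sauer, T. and Yorke, J. A. (1992). Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bulletin of the American Mathematical Society} 27, 217--238.
\item Kartik, N., Lee, S., Liu, T. and Rappoport, D. (2024). Beyond unbounded beliefs: how preferences and information interplay in social learning. \emph{Econometrica} 92.
\item Nazarov, F. L. (1993). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. \emph{Algebra i Analiz} 5(4), 3--66.
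\item Ostrovsky, M. (2012). Information aggregation in dynamic markets with strategic traders. \emph{Econometrica} 80, 2595--2647.
\item Park, A. and Sabourian, H. (2011). Herding and contrarian behavior in financial markets. \emph{Econometrica} 79, 973--1026.
\item Siga, L. and Mihm, M. (2021). Information aggregation in competitive markets. \emph{Theoretical Economics} 16, 161--196.
\item Weil, W. (1977). Blaschkes Problem der lokalen Charakterisierung von Zonoiden. \emph{Archiv der Mathematik} 29, 655--659.
\item Xu, Z. (2022). Observational learning with competitive prices. arXiv preprint, February 2022.
\end{list}

\end{document}
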